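\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[left=2cm,right=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\dist}{dist}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\oF}{\overline{\mathcal{F}}}
\newcommand{\hX}{\widehat{X}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\eps}{\varepsilon}

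\begin{document}

\title{Near-Sharp Worst-Case Rates for Sequentially Fitted Generalized Dynamic Principal Components in Wide Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{Smucler} proved that one generalized dynamic principal component recovers the common part of a model with one dynamic factor. We determine how far this extends to $q\geq 2$ factors, loaded with a fixed number of lags, when $q$ components are fitted one after another. For $q=2$ we give a Gaussian moving average model in which every fixed choice of lags is inconsistent. For every $q$, a data-driven rule with growing lags is consistent under Smucler's conditions on the errors. With $T$ periods, at least $2T$ series and independent standard normal errors, its mean squared error is $O_P(T^{-1/q})$. Our main result is that, in the worst case over stationary factors with bounded variances, no choice of lags improves this rate by more than a logarithmic factor. Ordinary principal components attain $O_P(1/T)$ in the same models.
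\end{abstract}

\section{Introduction}

Large panels of time series are often driven by a few common shocks that reach different series with different delays. Dynamic factor models (DFM) describe this situation, and dynamic principal components aim to summarize such a panel with one series per shock.

When $q$ factors are loaded with finitely many lags, the common part of a DFM can be estimated by ordinary principal components, counting each lag as a separate factor \citep{SW,BaiNg}. This takes more than $q$ components. \cite{Forni} showed that $q$ of the spectral components of \cite{Brillinger} are enough.

The generalized dynamic principal components (GDPC) of \cite{PY} are a time domain alternative. The first GDPC is the series whose lags reconstruct the panel best in the least squares sense, and each later GDPC is the first GDPC of the current residuals; see also \cite{PSY20}. For a panel of $m$ series and $T$ periods with a single dynamic factor, \cite{Smucler} proved that the first GDPC estimates the common part with mean squared error $O_P(\min(T,m)^{-1/4})$. \cite{PSY19} obtained a consistency result for a different, one-sided, procedure. In fixed dimension, the GDPC criterion is a form of global total least squares \citep{RH}, whose consistency was studied by \cite{HS}. We know of no consistency theorem or lower bound for $q\geq2$ successive GDPCs.

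In this note we show that the sequential construction has a cost that grows with $q$. Consider panels with $m\geq 2T$, independent standard normal errors and stationary factors with bounded variances. The worst-case mean squared error of $q$ successive GDPCs, with the best possible lags, lies between constant multiples of
\[
T^{-1/q}(\log T)^{-(q-1)/q}\qquad\text{and}\qquad T^{-1/q}.
\]
For $T$ large enough, the worst-case number of lags needed to reach error $1/K$ is exactly of order $K^{q-1}$. Both lower bounds hold in models where one factor is loaded with one lag and the others with none. The cause is that subtracting a best one-factor fit need not reduce the number of factors. A similar failure of deflation is known for tensors \citep{SC}.

Section \ref{sec:gdpc} defines the procedure. Section \ref{sec:main} gives the assumptions and results, and Section \ref{sec:conc} discusses their scope. All proofs are in Section \ref{sec:app}.

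\section{Generalized dynamic principal components}
\label{sec:gdpc}

We identify a vector series observed at $t=1,\dots,T$ with the matrix that has the observations as rows, and write $L$ for the lag operator. Let $\cF(s,k)$ be the set of $T\times m$ matrices $B(L)g$, where $B$ is a real $m\times s$ polynomial matrix of degree at most $k$ and $g$ is any sequence in $\mathbb{R}^s$. Let $\cM_k$ be the set of matrices $\alpha+b(L)f$, that is, elements of $\cF(1,k)$ plus an intercept. For a $T\times m$ matrix $R$ put
\[
\text{MSE}_k(R)=\inf_{X\in\cM_k}\frac{\Vert R-X\Vert_F^2}{Tm}.
\]
A \emph{GDPC fit of $R$ with $k$ lags} is the least squares fit $\hX$ of $R$ on $1,f_t,\dots,f_{t-k}$, for a sequence $f$ such that
\[
\frac{\Vert R-\hX\Vert_F^2}{Tm}\leq \text{MSE}_k(R)+\frac1T .
\]
Exact minimizers are included. The tolerance $1/T$ ensures that a fit always exists.

Given data $Z$ and lags $k_1,\dots,k_q$, set $R_0=Z$, let $\hX_j$ be a GDPC fit of $R_{j-1}$ with $k_j$ lags, and set $R_j=R_{j-1}-\hX_j$. The reconstruction is $\widehat\chi=\hX_1+\dots+\hX_q$. Our results hold whichever fits are chosen.

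\section{Rates in the dynamic factor model}
\label{sec:main}

Fix $q\geq1$ and $p\geq1$, let $m\geq q$, and suppose that
\[
Z=\chi+E,\qquad \chi\in\cF(q,p).
\]
Thus the common part $\chi$ has $q$ dynamic factors, loaded with at most $p$ lags, and $E$, with rows $e_t'$, is the idiosyncratic part. As in \cite{Smucler}, the loss is
\[
\Err=\frac{\Vert\widehat\chi-\chi\Vert_F^2}{Tm}.
\]
Our first condition collects the assumptions of that paper that we need.

\begin{condition}\label{c:weak}
$ $
\begin{itemize}
\item[(a)] $\Vert Z\Vert_F^2=O_P(Tm)$, and $e_t$ is second-order stationary with mean zero.
\item[(b)] $\limsup_m\sum_{h\in\mathbb{Z}}(\EE e_t'e_{t+h}/m)^2<\infty$.
\item[(c)] $\limsup_m m^{-1}\sup_{t,s}\sum_{i,j\leq m}|\mathrm{cov}(e_{t,i}e_{s,i},e_{t,j}e_{s,j})|<\infty$.
\end{itemize}
\end{condition}

The lower bounds hold in the following much smaller class, where $q\geq 2$.

\begin{condition}\label{c:strong}
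$ $
\begin{itemize}
\item[(a)] $\chi_t=\beta'y_t$, where $\beta\beta'=mI_{q+1}$ and
$y_t=(f_{q,t-1}/\sqrt2,\ f_{1,t},\dots,f_{q-1,t},\ f_{q,t}/\sqrt2)'$.
\item[(b)] The factors $f_1,\dots,f_q$ are jointly strictly stationary, with mean zero, a spectral density and variances at most $7q$. Moreover $\mathrm{cov}(y_t)\succeq I_{q+1}/4$.
\item[(c)] The entries of $E$ are i.i.d.\ standard normal and independent of the factors.
\end{itemize}
\end{condition}

We begin with a rule for choosing the lags. Given an integer $K\geq1$, define
\[
p_0=p,\qquad d_j=4qp_{j-1}+1,\qquad p_j=2Kd_j+3p_{j-1}.
\]
For $j<q$, let $k_j$ be the smallest $k\in\{0,d_j,2d_j,\dots\}$ such that
\begin{equation}\label{rule}
\text{MSE}_k(R_{j-1})-\text{MSE}_{k+d_j}(R_{j-1})\leq\frac{\Vert Z\Vert_F^2}{KTm},
\end{equation}
and let $k_q=p_{q-1}$. Write $\Vert E\Vert_{(s)}^2$ for the sum of the $s$ largest squared singular values of $E$.

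\begin{theorem}\label{t:upper}
There is an integer $C=C(p,q)$ such that, for every $K$, every $\chi\in\cF(q,p)$ and every $E$, the rule above uses at most $CK^{q-1}$ lags in total and
\[
\Err\leq C\left(\frac{\Vert Z\Vert_F^2}{KTm}+\frac{\Vert E\Vert^2_{(CK^{q-1})}}{Tm}+\frac1T\right).
\]
In particular, as $T,m\to\infty$:
\begin{itemize}
\item[(a)] under Condition \ref{c:weak}, $K=\lceil\min(T,m)^{1/(q+1)}\rceil$ gives $\Err=O_P(\min(T,m)^{-1/(q+1)})$;
\item[(b)] if $\Vert Z\Vert_F^2=O_P(Tm)$ and $\Vert E\Vert_{(1)}^2=O_P(T+m)$, as under Condition \ref{c:strong}, then $K=\lceil\min(T,m)^{1/q}\rceil$ gives $\Err=O_P(\min(T,m)^{-1/q})$.
\end{itemize}
\end{theorem}

For $q=1$ the rule takes $k_1=p$, and part (a) improves the exponent $1/4$ of \cite{Smucler} to $1/2$. That case needs only a standard least squares inequality. For $q\geq2$ the rule lets the lags diverge even though $p$ is fixed. The next theorem shows that this is necessary.

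\begin{theorem}\label{t:fixed}
Assume Condition \ref{c:strong} with $q=2$,
\[
f_{1,t}=3\xi_{1,t},\qquad f_{2,t}=3\xi_{2,t}+2\xi_{2,t-1},
\]
where the $\xi_{l,t}$ are i.i.d.\ standard normal. For every $k_1\geq0$ there is $c(k_1)>0$ such that, for every fixed $k_2\geq 0$, $\mathbb{P}(\Err\geq c(k_1))\to1$ as $T,m\to\infty$.
\end{theorem}

Our main result shows that the number of lags in Theorem \ref{t:upper} is of optimal order and that the exponent $1/q$ cannot be improved.

\begin{theorem}\label{t:lower}
For every $q\geq2$ there is $c_q>0$ with the following property. Let $K\geq1/c_q$ be odd, let $T\geq2$ satisfy $K^q\log T\leq c_qT$, and let $m\geq2T$. There is a model satisfying Condition \ref{c:strong}, with factor law depending on $K$ and $T$, in which, with probability at least $1-3/T$,
\begin{itemize}
\item[(a)] $\Err\geq c_q/K$ for all lags with $k_1+\dots+k_q\leq K^{q-1}/2$;
\item[(b)] $\Err\geq c_qK^{q-1}/T$ for all lags.
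\end{itemize}
For large $T$, the largest admissible $K$ gives, with the same probability and a constant $c_q'>0$,
\[
\inf_{k_1,\dots,k_q}\Err\geq c_q'\,T^{-1/q}(\log T)^{-(q-1)/q}.
\]
\end{theorem}

These bounds hold for all lags simultaneously, so they cover any selection rule, even one that knows $\chi$. The slow rate is due to the procedure. Indeed, under Condition \ref{c:strong} with $m\geq 2T$, the first $q+1$ ordinary principal components have error at most $8(q+1)\Vert E\Vert_{(1)}^2/(Tm)=O_P(1/T)$.

The exponent arises as follows. A component removes a factor only if its loading filter lies, at almost every frequency, in the span of the loading filters of the current common part. Least squares does not enforce this. Correcting a fit takes a number of extra lags proportional to the length of the current filters. Among $K$ successive increments of that size, one gains at most $O(1/K)$, and at that point the fit is nearly correct already. Each of the first $q-1$ steps thus multiplies the filter length by $K$, and the total error is of order $1/K+K^{q-1}/T$.

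In the lower bound, factor $l+1$ carries about $K^l$ seasonal peaks. As long as some remain, component $l$ gains more by spending its lags on them than on the correction. Each peak that is absorbed leaves a narrow frequency band in which component $l+1$ needs a correction of its own.

\section{Conclusions}
\label{sec:conc}

Consistency of GDPC with fixed lags does not extend from one dynamic factor to two. Growing lags restore it. In wide panels with i.i.d.\ normal errors, the best worst-case rate of $q$ successive components is then $T^{-1/q}$ up to a logarithmic factor.

The results concern exactly $q$ components, each globally optimal up to the stated tolerance. The models in Theorem \ref{t:lower} vary with $T$ and have sharp spectral peaks, and we do not know whether the same lower bound holds for uniformly bounded spectral densities. We also leave open the logarithmic gap and the sharpness of the exponent $1/(q+1)$ under Condition \ref{c:weak}.

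\section{Appendix}
\label{sec:app}

We write $\Vert\cdot\Vert$ for the Euclidean and spectral norms, and $\oF$, $\overline{\cM}_k$ for closures. Unless stated otherwise, the positive constants $c$ and $C$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $p$ and $q$.

\subsection{The upper bound}

Call $Y$ \emph{recurrent of order $d$} if $a(L)y_t=0$ for $d<t\leq T$, for some nonzero scalar polynomial $a$ of degree at most $d$. We use repeatedly that, for a nonzero scalar Laurent polynomial $a$ and any sequence $f$, the equation $a(L)h=f$ can be solved on $\mathbb{Z}$ by recursion.

\begin{lemma}\label{l:modes}
If $X\in\cF(1,k)$ and $Y$ is recurrent of order $d$, then $X+Y\in\oF(1,k+d)$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial. The equations of the recurrence are linearly independent for every $a\neq0$, so their solution space is continuous in $a$. We may therefore assume that $a(0)\neq0$ and $\deg a=d$. Every scalar solution then extends to $\mathbb{Z}$ and is a combination of $d$ consecutive shifts of the solution $w$ with initial values $(0,\dots,0,1)$. So $Y=v(L)w$ for a vector polynomial $v$ of degree less than $d$. Write $X=b(L)f$ and solve $a(L)h=f$. As $x\to0$,
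\[
(ab+xv)(L)(h+w/x)=X+Y+x\,v(L)h\to X+Y,
\]
and the left side belongs to $\cF(1,k+d)$.
\end{proof}

\begin{lemma}\label{l:correct}
Let $2\leq s\leq m$, $\chi\in\oF(s,p)$ and $X\in\oF(1,k)$, for any $p,k\geq0$. There is $X^\circ\in\oF(1,k+4sp)$ such that $\chi-X^\circ$ belongs to $\oF(s-1,2k+3p)$ and is orthogonal to $X$ and $X^\circ$.
\end{lemma}

\begin{proof}
The conclusion implies $\Vert X^\circ\Vert_F\leq\Vert\chi\Vert_F$, so it passes to limits. Hence we may assume that $\chi$ and $X$ have generic loading polynomials $B$ and $b$. Writing $B^*(z)=B(1/z)'$, we assume that $\Delta=\det(B^*B)$ and the last entry of $a=b^*B$ are nonzero. Let $\cB$ and $\cA$ be the linear spaces of all matrices $B(L)g$ and $b(L)f$. Let $X^\circ$ be the orthogonal projection of $\chi$ on $P_\cB\cA$. Then $\chi-X^\circ$ lies in $\cB$ and is orthogonal to $P_\cB\cA$, hence also to $\cA$.

Write $X^\circ=B(L)g=P_\cB(b(L)f)$, with $f$ and $g$ defined on $\mathbb{Z}$. The normal equations give
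\[
B^*(L)\{B(L)g_t-b(L)f_t\}=0,\qquad 1\leq t\leq T-p.
\]
Put $v=B\,\mathrm{adj}(B^*B)B^*b$ and solve $\Delta(L)h=f$. Applying the filter $B\,\mathrm{adj}(B^*B)$ to the display gives $\Delta(L)\{X^\circ-v(L)h\}_t=0$ for $sp<t\leq T-sp$. The exponents of $\Delta$ lie in $[-sp,sp]$ and those of $v$ in $[-sp,sp+k]$. So $X^\circ$ is an element of $\cF(1,k+2sp)$ plus a recurrent matrix of order $2sp$, and Lemma \ref{l:modes} applies.

Now write $\chi-X^\circ=B(L)g$, with a new $g$. Orthogonality to $\cA$ gives $a(L)g_t=0$ for $1\leq t\leq T-k$. Let $B_i$ be the columns of $B$, solve $a_s(L)h_i=g_i$ for $i<s$, and put
\[
Y=\chi-X^\circ-\sum_{i<s}(a_sB_i-a_iB_s)(L)h_i .
\]
Then $a_s(L)y_t=B_s(L)a(L)g_t=0$ for $p<t\leq T-k$. The exponents of $a$ lie in $[-k,p]$, so $Y$ is recurrent of order $k+p$ and each term of the sum is in $\cF(1,k+2p)$. Add $Y$ to one of these terms and use Lemma \ref{l:modes}.
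\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Since $\Vert R_{j-1}\Vert_F\leq\Vert Z\Vert_F$, one of the first $K$ candidates satisfies \eqref{rule}. Thus $k_j+1\leq Kd_j$ for $j<q$. Also $p_j\lesssim K^j$, which gives the bound on the lags. Put
\[
G=\Vert Z\Vert_F^2/K+\Vert E\Vert^2_{(CK^{q-1})}+m.
\]
We show by induction that $R_j=\chi^{(j)}+W_j+E$, with $\chi^{(j)}\in\oF(q-j,p_j)$ and $\Vert W_j\Vert_F^2\lesssim G$. Here $\chi^{(0)}=\chi$, $W_0=0$ and $\chi^{(q)}=0$.

An intercept is recurrent of order one, so $\hX_j\in\oF(1,k_j+1)$. For $j<q$, apply Lemma \ref{l:correct} to $\chi^{(j-1)}$ and $\hX_j$, obtaining $X^\circ\in\oF(1,k_j+d_j)$. For $j=q$, take $X^\circ=\chi^{(q-1)}\in\oF(1,k_q)$. In both cases put $\chi^{(j)}=\chi^{(j-1)}-X^\circ$ and $V=X^\circ-\hX_j$. These two matrices are orthogonal, so
\[
\Vert V\Vert_F^2+2\Tr\{(W_{j-1}+E)'V\}
=\Vert R_{j-1}-\hX_j\Vert_F^2-\Vert R_{j-1}-X^\circ\Vert_F^2\leq\Vert Z\Vert_F^2/K+m .
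\]
The rank of $V$ is at most $CK^{q-1}$, whence $|\Tr(E'V)|\leq\Vert E\Vert_{(CK^{q-1})}\Vert V\Vert_F$. It follows that $\Vert V\Vert_F^2\lesssim G$, and $W_j=W_{j-1}+V$ completes the induction. Finally $\widehat\chi-\chi=E-R_q=-W_q$.

Under Condition \ref{c:weak}, the proof of Lemma 1 of \cite{Smucler} shows that $\EE\Vert E'E\Vert_F^2/(Tm)^2$ is at most a model-dependent constant times $1/\min(T,m)$. Part (a) follows from $\Vert E\Vert_{(s)}^2\leq\sqrt s\,\Vert E'E\Vert_F$, and part (b) from $\Vert E\Vert_{(s)}^2\leq s\Vert E\Vert^2$.
\end{proof}

\subsection{Tools for the lower bounds}

From now on Condition \ref{c:strong} holds. Put $r=q+1$, let $\eb_0,\dots,\eb_q$ be the standard basis of $\mathbb{R}^r$, and define
\[
u(z)=(\eb_q+z\eb_0)/\sqrt2,\qquad v_l=\eb_l\quad(1\leq l<q),\qquad v_q=u.
\]
Then $\chi=Y\beta$ with $Y=\sum_lv_l(L)f_l$. For $T\times r$ matrices we use $\langle X_1,X_2\rangle=\Tr(X_1'X_2)/T$ and the corresponding norm $|X|$.

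The value of a polynomial $b$ at $\ee^{-\ii\theta}$ is written $b(\theta)$. Integrals and measures on the circle are normalized to total mass one, so a white noise of variance $a$ has spectral density $a$. Let $P_V(\theta)$ be the projection on the span $V(\theta)$ of the orthonormal vectors $v_1(\theta),\dots,v_q(\theta)$.

For a nonzero polynomial $b$ with coefficients in $\mathbb{R}^r$, let $P_b$ be the orthogonal projection of $\mathbb{R}^{T\times r}$ on the linear space $\cA_b$ of all matrices $\alpha+b(L)f$. Its frequency domain counterpart is $P_b(\theta)=b(\theta)b(\theta)^*/\Vert b(\theta)\Vert^2$, defined for all but finitely many $\theta$. In all expectations, $b$ is held fixed.

The singular values of a $T\times m$ standard normal matrix lie within $\sqrt{\min(T,m)}+x$ of $\sqrt{\max(T,m)}$ with probability at least $1-2\ee^{-x^2/2}$ \citep{DS}. We may therefore work on the event $\Vert E\Vert^2\lesssim T+m$.

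\begin{lemma}\label{l:reduce}
Let $n\geq\max(1,k_1,\dots,k_q)$, $\tau=n(1/T+1/m)$ and $\tR_j=R_j\beta'/m$. Then $|\tR_0-Y|^2\lesssim\tau$, and there are nonzero polynomials $b_j$ of degree at most $k_j$ such that
\begin{gather}
|(I-P_{b_j})\tR_{j-1}|^2\leq\inf_{\deg b\leq k_j}|(I-P_b)\tR_{j-1}|^2+C\tau,
\qquad|\tR_j-(I-P_{b_j})\tR_{j-1}|^2\lesssim\tau,\label{nearopt}\\
\Err^{1/2}\geq|(I-P_{b_q})\cdots(I-P_{b_1})Y|-C\sqrt\tau.\label{errlow}
\end{gather}
\end{lemma}

\begin{proof}
We have $\tR_0-Y=E\beta'/m$, which gives the first claim. Let $\Gamma=I-\beta'\beta/m$, and write $\hX_j=Q_jR_{j-1}$ with $Q_j$ an orthogonal projection of rank at most $k_j+2$. Since $Z\Gamma=E\Gamma$, we have $\Vert R_{j-1}\Gamma\Vert\leq\Vert E\Vert$. Hence step $j$ lowers $\Vert R_{j-1}\Gamma\Vert_F^2/(Tm)$ by at most $C\tau$.

Comparing $\hX_j$ with $X\beta$, for $X\in\cA_b$, now shows that $|\tR_j|^2$ is at most the infimum in \eqref{nearopt} plus $C\tau$. Choose $b_j$ so that $\cA_{b_j}$ contains $\hX_j\beta'/m$. Pythagoras' theorem gives \eqref{nearopt}. Then \eqref{errlow} follows from $(\widehat\chi-\chi)\beta'/m=E\beta'/m-\tR_q$.
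\end{proof}

This proof also works if $\hX_j$ only lies in $\overline{\cM}_{k_j}$, with the same tolerance and the same bound on the rank of $Q_j$. One chooses $\cA_{b_j}$ to contain a point close enough to $\hX_j\beta'/m$.

\begin{lemma}\label{l:trace}
Let $M$ be a product of at most $2q$ operators $P_b$ or $I-P_b$, with degrees at most $n$, where $n\geq1$. Let $M(\theta)$ be the corresponding product of $r\times r$ matrices. If $G_1,G_2$ are centered and jointly stationary, with cross-spectral density $\Sigma(\theta)$ of norm at most $H$, then
\[
\EE\langle G_2,MG_1\rangle=\int\Tr\{M(\theta)\Sigma(\theta)\}+O(Hn/T).
\]
\end{lemma}

\begin{proof}
Extend $T\times r$ matrices by zero to $\mathbb{Z}$. The filter with transfer function $P_b(\theta)$ is the projection on the closure of $b(L)\ell^2(\mathbb{Z})$. Both this filter and $P_b$ annihilate $\cA_b^\perp$, and both fix $b(L)f$ when $f$ is supported in $[1,T-n]$. Since $\dim\cA_b\leq T+n+r$, they agree on a subspace of $\mathbb{R}^{T\times r}$ of codimension at most $2n+r$. So $M$ agrees with the filter $M(\theta)$ on a subspace of codimension $O(n)$.

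The expectation is $1/T$ times the trace of the operator that applies $M$, then the filter $\Sigma(\theta)$, and then restricts to $[1,T]$. Replacing $M$ by its filter changes this trace by $O(Hn)$ and turns it into $T\int\Tr\{\Sigma(\theta)M(\theta)\}$.
\end{proof}

Call a \emph{signal} the sum of a deterministic $T\times r$ matrix of norm $|\cdot|\leq C$ and a centered stationary Gaussian series whose spectral density has norm at most $H$, where $H\geq1$.

\begin{lemma}\label{l:unif}
Let $1\leq n\leq T$, and let $\cY$ be a family of at most $\ee^{Cn}$ jointly Gaussian signals that includes $0$. Put $\zeta=C'Hn(\log T)/T$, with $C'$ large enough. With probability at least $1-1/T$,
\begin{align}
\big||MY_1-Y_2|-(\EE|MY_1-Y_2|^2)^{1/2}\big|&\leq\sqrt\zeta,\label{ua}\\
\big|\langle Y_2,MY_1\rangle-\EE\langle Y_2,MY_1\rangle\big|&\leq\sqrt\zeta\,(\EE|MY_1|^2+\EE|M'Y_2|^2)^{1/2}+\zeta\label{ub}
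\end{align}
for all $Y_1,Y_2\in\cY$ and every $M$ equal to $I$, to some $P_b$, to a difference of two such projections, or to a product of at most $q$ operators $I-P_b$. All degrees are at most $n$.
\end{lemma}

\begin{proof}
Fix $M,Y_1,Y_2$, and write $Y_i=\bar Y_i+B_i\xi$, with $\xi$ standard normal and $\Vert B_i\Vert^2\leq H$. Let $x\geq 1$. The function $|MY_1-Y_2|$ is $C\sqrt{H/T}$-Lipschitz in $\xi$. The centered inner product is a linear form in $\xi$ plus $(\xi'A\xi-\Tr A)/T$, where $A=B_2'MB_1$ satisfies $\Vert A\Vert\lesssim H$ and $\Vert A\Vert_F^2\leq HT\,\EE|MY_1|^2$. The Hanson--Wright inequality \citep{RV} gives $|\xi'A\xi-\Tr A|\lesssim\Vert A\Vert_F\sqrt x+\Vert A\Vert x$ with probability at least $1-2\ee^{-x}$. Together with Gaussian concentration, this proves both inequalities, with $CHx/T$ in place of $\zeta$, outside an event of probability $C\ee^{-x}$.

It remains to find a $T^{-2}$-net of the projections $P_b$, in operator norm, of size $T^{O(n)}$. A union bound with $x=Cn\log T$ then finishes the proof. We have $P_b=\lim_{s\to0}F_b(F_b'F_b+s^2I)^{-1}F_b'$, where the design matrix $F_b$ of $\cA_b$ is affine in the coefficients of $b$. Before taking the limit, each entry is a rational function of degree $O(T)$ in $O(n)$ variables, with positive denominator. Comparing all entries with all multiples of $T^{-4}$ in $[-1,1]$ amounts to specifying the signs of $T^{O(1)}$ polynomials. By Warren's theorem, $N$ polynomials of degree at most $D$ in $\nu$ variables have at most $(CDN)^\nu$ sign patterns \citep{Warren,PR}. This gives the net.
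\end{proof}

The next lemma says that successive components can succeed only if their loading filters are nearly orthogonal and the first lies nearly in $V$. Define
\[
\Upsilon=\int\Big\{\Vert(I-P_V(\theta))P_{b_1}(\theta)\Vert^2+\sum_{i<j}\Vert P_{b_i}(\theta)P_{b_j}(\theta)\Vert^2\Big\}.
\]

\begin{lemma}\label{l:orth}
Suppose that $Y\in\cY$ and that its Gaussian part has spectral density at least $P_V(\theta)/2$. In the setting of Lemmas \ref{l:reduce} and \ref{l:unif}, $\Err\geq c\Upsilon-C(\zeta+\tau)$.
\end{lemma}

\begin{proof}
Write $P_j=P_{b_j}(\theta)$ and $t(\theta)=\Vert(I-P_q)\cdots(I-P_1)P_V(\theta)\Vert$. By \eqref{errlow}, \eqref{ua} and Lemma \ref{l:trace}, $\Err\geq c\int t^2-C(\zeta+\tau)$.

Fix $\theta$. Since $\dim V(\theta)=q$, some unit vector $x\in V(\theta)$ is annihilated by $P_1,\dots,P_{q-1}$. Then $\Vert P_q-xx^*\Vert=\Vert(I-P_q)x\Vert\leq t$. Hence $\Vert(I-P_V)P_q\Vert\leq t$ and $\Vert P_iP_q\Vert\leq t$ for $i<q$. In particular, moving $I-P_q$ past the other $q-1$ factors changes their product by at most $2(q-1)t$. Repeating the argument for each cyclic rotation bounds the integrand of $\Upsilon$ by $Ct^2$.
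\end{proof}

\subsection{Fixed lags}

\begin{proof}[Proof of Theorem \ref{t:fixed}]
The spectral density of $Y$ is $\Sigma=9\eb_1\eb_1'+(9+h)uu^*$, where $h(\theta)=4+12\cos\theta$. Put
\[
\Phi(b)=\int\Tr\{P_b(\theta)\Sigma(\theta)\},\qquad \Upsilon_1(b)=\int\Vert(I-P_V(\theta))P_b(\theta)\Vert^2 .
\]
By dominated convergence, both functions are continuous on the unit sphere of polynomials of degree at most $k_1$. Lemmas \ref{l:reduce}--\ref{l:unif} show that $\Phi(b_1)\to\max\Phi$ in probability. By compactness and Lemma \ref{l:orth}, it suffices to prove that no maximizer has $\Upsilon_1(b)=0$.

If $\Upsilon_1(b)=0$, then $b=s\eb_1+au$ for scalar polynomials $s,a$ with $\deg a\leq k_1-1$; in particular $a=0$ if $k_1=0$. There are three cases.

If $a=0$, then $\Phi(b)=9<19/2=\Phi(\eb_0+\eb_2)$.

If $s=0$, then $k_1\geq1$ and $\Phi(b)=13$, whereas $\Phi(u+x(1-z)\eb_1)=13+4x^2+O(x^4)$.

Otherwise, cancel the common factors of $s$ and $a$, so that $b$ has no zero on the circle. The polynomial $\tilde b=4au+12a(z\eb_2+\eb_0)/\sqrt2$ has degree at most $k_1$, and $u^*\tilde b=ha$ on the circle. Therefore
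\[
\frac{d}{dx}\Phi(b+x\tilde b)\Big|_{x=0}=\int\frac{2h^2|a|^2|s|^2}{(|a|^2+|s|^2)^2}>0 .
\]
In each case $b$ is not a maximizer.
\end{proof}

\subsection{The main lower bound}

\paragraph{The model.}
Let $\delta>0$ be a small number, to be fixed in terms of $q$. The constants $c$ and $C$ do not depend on $\delta$. Put
\[
n_j=K(2K)^{j-1},\qquad n=n_{q-1},\qquad \eps=\delta/\sqrt K,\qquad\eta=\delta\eps^2=\delta^3/K.
\]
We will use Lemma \ref{l:unif} with $H=C\delta^{-3}$. Taking $c_q$ small after fixing $\delta$, we may assume that $K\geq\delta^{-20}$ and $\zeta+\tau\leq\delta^5/K$.

For $1\leq j\leq q-1$, let $\Theta_j$ consist of the $n_j$ frequencies with $\ee^{\ii n_j\theta}=-1$. These sets are disjoint and symmetric under $\theta\mapsto-\theta$. None contains $0$, and $\pi\in\Theta_1$. Let $\Theta$ be their union, and put $\Theta_0=\emptyset$. For $\theta\in\Theta_j$ let $I_\theta$, the \emph{band} of $\theta$, be the arc centered at $\theta$ of measure $\delta^4/(Kn_j)$, and put
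\[
\mu_\theta=1/n_j,\qquad\nu_\theta=\delta\mu_\theta/K .
\]
The \emph{peak} $y^\theta$ is the sum of two series. The first is the sinusoid $\sqrt{\mu_\theta}\,\xi_\theta\ee^{\ii\theta t}$. The phases $\xi_\theta$ are uniform on the unit circle and independent, except that $\xi_{-\theta}=\bar\xi_\theta$ and $\xi_\pi$ is a random sign. The second is the part with frequencies in $I_\theta$ of a real Gaussian white noise of variance $\delta^{-3}$, one noise being used for each $j$. It has variance $\nu_\theta$.

Let $g_1,\dots,g_q$ be Gaussian white noises with variances $a_l=4(q-l)+1$. All the noises are independent of each other and of the phases. For symmetric $A\subset\Theta$ define the real series
\[
Y_A=\sum_j\sum_{\theta\in A\cap\Theta_j}v_{j+1}(L)y^\theta,\qquad\text{and let}\qquad
Y=\sum_{l=1}^qv_l(L)g_l+Y_\Theta+\eps\,u(L)g_1 .
\]
Thus $f_l=g_l+\sum_{\theta\in\Theta_{l-1}}y^\theta$, with $\eps g_1$ added to $f_q$.

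To obtain a spectral density, redraw the phases independently on consecutive blocks of length $T^2$ with a uniformly random origin. Condition \ref{c:strong} then holds. With probability at least $1-1/T$ the sample lies in one block. We condition on this event and on the phases, so the sinusoids are deterministic from now on. We work on the event of Lemma \ref{l:unif} for the family consisting of $Y$, $u(L)g_1$, $\eb_0Lg_1$ and all sums of some $Y_A$ and some of the $v_l(L)g_l$.

\paragraph{One step.}
Let $1\leq i\leq q-1$, and let $D\subset\Theta_{i-1}\cup\dots\cup\Theta_{q-1}$ be symmetric, with $D=\Theta$ if $i=1$. Put $D_j=D\cap\Theta_j$ and
\[
Y^{i,D}=\sum_{l\geq i}v_l(L)g_l+Y_D,\qquad\Psi(b)=\EE|(I-P_b)Y^{i,D}|^2 .
\]
Let $k\leq n$. Suppose that $k\leq\#(D_i\cup\dots\cup D_J)$ for some $J\in\{i,\dots,q-1\}$, and take the smallest such $J$. Put $N=2n_J$ and $\mu=1/n_J$.

We study a nonzero polynomial $b$ of degree at most $k$ through windows of length $N$, a standard device in linear system identification. Let $\Pi$ be the orthogonal projection of $\mathbb{C}^r\otimes\mathbb{C}^N$ on the space of all windows $(b(L)f_t)_{t=1}^N$. Its rank is at most $N+k$. Define
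\[
w_\theta=N^{-1/2}(\ee^{\ii\theta t})_{t=1}^N,\qquad \psi_\theta=v_{j+1}(\theta)\otimes w_\theta\quad(\theta\in\Theta_j).
\]
The vectors $w_\theta$, $\theta\in\Theta_1\cup\dots\cup\Theta_J$, are orthonormal. Split $\mathbb{C}^r\otimes\mathbb{C}^N$ into the orthogonal subspaces
\[
\cD=\eb_i\otimes\mathbb{C}^N,\qquad\cL=\mathrm{span}\{\psi_\theta:\theta\in D_i\cup\dots\cup D_J\},\qquad\cN=(\cD+\cL)^\perp .
\]
Finally, put
\[
\omega=1-\int\Vert P_b(\theta)\eb_i\Vert^2,\qquad\varphi=\Tr(\Pi P_\cN),\qquad\kappa_\theta=\Vert\Pi\psi_\theta\Vert^2,
\]
and for $\theta\in\Theta_j$ let $\gamma_\theta$ be the average of $\Vert P_b(\cdot)v_{j+1}(\cdot)\Vert^2$ over $I_\theta$.

The next lemma says that a nearly optimal component fits coordinate $i$ and spends its lags on the largest remaining peaks, at one lag per peak.

\begin{lemma}\label{l:step}
For each such $b$ there are a number $d\geq0$, a nonzero polynomial $b^\circ$ of degree at most $k$ and a symmetric set $A$ with
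\[
D_i\cup\dots\cup D_{J-1}\subset A\subset D_i\cup\dots\cup D_J,\qquad k-1\leq\#A\leq k,
\]
such that, with $A^+=A\cup D_{i-1}$ and $S=\eb_ig_i+Y_{A^+}$,
\begin{itemize}
\item[(i)] $\Psi(b)-\Psi(b^\circ)\geq cd-C\eta$;
\item[(ii)] $\EE|P_bY^{i,D}-S|^2\lesssim d+\eta$ and $\EE|P_{b^\circ}Y^{i,D}-S|^2\lesssim\eta$;
\item[(iii)] $\omega+\varphi/N+\sum_{\theta\in A}\nu_\theta(1-\gamma_\theta)\lesssim d$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: counting dimensions.} The range of $\Pi$ contains $b(\theta)\otimes w_\theta$ for every $\theta$. Hence
\begin{equation}\label{dom}
\Vert P_b(\theta)v\Vert\leq\Vert\Pi(v\otimes w_\theta)\Vert,\qquad v\in\mathbb{C}^r .
\end{equation}
Take $v=\eb_i$, square and integrate. Since $\int w_\theta w_\theta^*=I/N$, we get $\Tr\{(I-\Pi)P_\cD\}\leq N\omega$. As $\Tr\Pi\leq N+k$,
\begin{equation}\label{count}
\sum_{\theta\in D_i\cup\dots\cup D_J}\kappa_\theta+\varphi\leq k+N\omega .
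\end{equation}
For $j>J$ we have $n_j\geq N$, so $\sum_{\theta\in\Theta_j}\mu_\theta w_\theta w_\theta^*=I/N$. The vectors $v_{j+1}$, $j>J$, occupy disjoint sets of coordinates, none of which is used by $\cD$ or $\cL$. Therefore
\begin{equation}\label{later}
\sum_{j>J}\sum_{\theta\in D_j}\mu_\theta\kappa_\theta\leq\varphi/N=\mu\varphi/2 .
\end{equation}
For $j\geq J$, the vector $v_{j+1}(\theta)\otimes w_\theta$ varies by $O(1/K)$ over each band of $\Theta_j$. So \eqref{dom} gives
\begin{equation}\label{gk}
\gamma_\theta\leq\kappa_\theta+C/K,\qquad\theta\in\Theta_j,\ j\geq J.
\end{equation}

\emph{Step 2: the sinusoids.} Let $\Lambda$ be the deterministic part of $Y^{i,D}$. It has period $2n$ and mean zero. Let $T'$ be the multiple of $2n$ in $[T,T+2n)$. Extend $X=P_b\Lambda$ by $X_t=\Lambda_t$ for $T<t\leq T'$, and then periodically with period $T'$. Define the windows $x_s=N^{-1/2}(X_{s+1},\dots,X_{s+N})$, and define $\lambda_s$ from $\Lambda$ in the same way. Thus
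\[
\lambda_s=\sum_{\theta\in D}\sqrt{\mu_\theta}\,\xi_\theta\ee^{\ii\theta s}\psi_\theta .
\]
Write $\Av$ for the average over $s$ modulo $T'$, and put $\rho=\Av\Vert x_s-\Pi\lambda_s\Vert^2$. Then
\[
|X-\Lambda|^2\geq\Av\Vert x_s-\lambda_s\Vert^2=\rho+\sum_{\theta\in D}\mu_\theta(1-\kappa_\theta)-2\Av\{(x_s-\Pi\lambda_s)'(I-\Pi)\lambda_s\}.
\]
Only $O(n)$ consecutive windows are not contained in $[1,T]$, and over them $\sum\Vert\lambda_s\Vert^2\lesssim n$. They contribute $O(\sqrt{\rho n/T})$ to the last average. For the other windows, $(I-\Pi)x_s$ is a fixed vector, determined by the intercept, whose squared norm is at most $2\rho$. The sum of their $\lambda_s$ has norm $O(n)$, because $\Av\lambda_s=0$. So they contribute $O(\sqrt\rho\,n/T)$. Hence
\begin{equation}\label{lines}
|X-\Lambda|^2\geq\sum_{\theta\in D}\mu_\theta(1-\kappa_\theta)+\rho/2-C\eta .
\end{equation}

\emph{Step 3: a lower bound for $\Psi$.} We have $\sum_{l>i}\int\Vert P_b(\theta)v_l(\theta)\Vert^2\leq\omega$ and $a_i-a_{i+1}=4$. Lemma \ref{l:trace} and \eqref{lines} therefore give
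\begin{equation}\label{psi1}
\Psi(b)\geq\sum_{l>i}a_l+4\omega+\rho/2+\sum_{\theta\in D}\{\mu_\theta(1-\kappa_\theta)+\nu_\theta(1-\gamma_\theta)\}-C\eta .
\end{equation}
Let $B=D_{i-1}\cup\dots\cup D_{J-1}$ and $k'=k-\#(D_i\cup\dots\cup D_{J-1})$, so that $0\leq k'\leq\#D_J$. Define
\begin{gather*}
\sigma_1=\sum_{\theta\in B}\{\mu_\theta(1-\kappa_\theta)+\nu_\theta(1-\gamma_\theta)\},\qquad
\sigma_2=\sum_{\theta\in D\setminus B}\nu_\theta|\kappa_\theta-\gamma_\theta|,\\
\sigma_3=2\omega+\sigma_1/K-\mu\Big(\sum_{\theta\in D_J}\kappa_\theta+\varphi-k'\Big).
\end{gather*}
Since $\mu_\theta\geq K\mu$ on $B$, \eqref{count} shows that $\sigma_3\geq0$. By \eqref{gk}, the sum over $D$ in \eqref{psi1} is at least
\[
\sigma_1+\sigma_2+(1+\delta/K)\sum_{\theta\in D\setminus B}\mu_\theta(1-\kappa_\theta)-CK^{-2}.
\]
By \eqref{later}, $\sum_{\theta\in D\setminus B}\mu_\theta\kappa_\theta\leq\mu k'+2\omega+\sigma_1/K-\sigma_3-\mu\varphi/2$. Consequently
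\begin{equation}\label{psi2}
\Psi(b)\geq\Psi_0+cd-C\eta,
\end{equation}
where
\[
d=\omega+\rho+\mu\varphi+\sigma_1+\sigma_2+\sigma_3,\qquad
\Psi_0=\sum_{l>i}a_l+(1+\delta/K)\Big(\sum_{\theta\in D\setminus B}\mu_\theta-\mu k'\Big).
\]
Note that $\Psi_0$ does not depend on $b$.

\emph{Step 4: the set $A$.} We first show that the $\kappa_\theta$, $\theta\in D_J$, are close to $0$ or $1$. The Fourier coefficient $\Av(\ee^{-\ii\theta s}x_s)$ lies in $\mathbb{C}^r\otimes w_\theta$, while that of $\Pi\lambda_s$ is $\sqrt\mu\,\xi_\theta\Pi\psi_\theta$. By Bessel's inequality,
\[
\mu\sum_{\theta\in D_J}\dist(\Pi\psi_\theta,\mathbb{C}^r\otimes w_\theta)^2\leq\rho .
\]
The vector $\Pi\psi_\theta$ has squared norm $\kappa_\theta$, and its component along $\psi_\theta$ has squared norm $\kappa_\theta^2$. The other generators of $\cL$ are orthogonal to $\mathbb{C}^r\otimes w_\theta$, so the display bounds the components along them. Summed over $\theta\in D_J$, the squared components in $\cN$ are at most $\varphi$. Those in $\cD$ are at most $N\omega$, because $P_\cD\Pi\psi_\theta=-P_\cD(I-\Pi)\psi_\theta$. Using also the definition of $\sigma_3$, we obtain
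\[
\mu\sum_{\theta\in D_J}\kappa_\theta(1-\kappa_\theta)\lesssim d,\qquad\mu\Big|\sum_{\theta\in D_J}\kappa_\theta-k'\Big|\lesssim d .
\]
Since $\Pi$ is real, $A_0=\{\theta\in D_J:\kappa_\theta>1/2\}$ is symmetric. It satisfies $\mu\sum_{D_J}|\kappa_\theta-1_{A_0}(\theta)|\lesssim d$ and $\mu|\#A_0-k'|\lesssim d$.

By changing at most $3|\#A_0-k'|$ elements we obtain a symmetric subset of $D_J$ of size $k'$ or $k'-1$. If $J=1$ we use the point $\pi$ to make the size exactly $k'$. Let $A$ be the union of this subset and $D_i\cup\dots\cup D_{J-1}$. From \eqref{later} and the definitions of $\sigma_1$ and $\sigma_2$,
\begin{equation}\label{round}
\sum_{\theta\in D}\{\mu_\theta|\kappa_\theta-1_{A^+}(\theta)|+\nu_\theta|\gamma_\theta-1_{A^+}(\theta)|\}\lesssim d .
\end{equation}
This proves (iii).

Write $S=S_\Lambda+S_G$ for the deterministic and Gaussian parts of $S$. Comparing the windows of $X$ and of $S_\Lambda$ with $\Pi\lambda_s$ gives $|X-S_\Lambda|^2\lesssim\rho+\sum_D\mu_\theta|\kappa_\theta-1_{A^+}(\theta)|$. The series $S_G$ is independent of $Y^{i,D}-S$. So, by Lemma \ref{l:trace}, the Gaussian part of $P_bY^{i,D}-S$ has mean square $O(\omega+\sum_D\nu_\theta|\gamma_\theta-1_{A^+}(\theta)|+\eta)$. With \eqref{round}, this proves the first bound in (ii).

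\emph{Step 5: the competitor.} Define
\[
h_j(z)=\frac{\eta}{n_j}\sum_{\theta\in A\cap\Theta_j}\frac{v_{j+1}(\theta)}{1-\ee^{\ii\theta}z},\qquad
b^\circ(z)=\Big(\eb_i+\sum_{j\geq i}h_j(z)\Big)\prod_{\theta\in A}(1-\ee^{\ii\theta}z).
\]
Then $b^\circ$ is a real polynomial of degree at most $k$. At a frequency $\theta$, the term of $h_j$ from the nearest point of $\Theta_j$, if present, has norm of order $\eta/\{n_j\dist(\theta,\Theta_j)\}$. The other terms sum to $O(\eta\log K)$. Hence
\[
\int(1-\Vert P_{b^\circ}(\theta)\eb_i\Vert^2)\leq\int\min\Big\{1,\Big\Vert\sum_jh_j(\theta)\Big\Vert^2\Big\}\lesssim\eta .
\]

Next consider the bands. Outside the set $\{\theta:\dist(\theta,\Theta_j)\leq K^{-1/2}/n_j\}$ we have $\Vert h_j(\theta)\Vert\lesssim K^{-1/2}$. For $j'\neq j$, this set meets the bands of $\Theta_{j'}$ in measure $O(K^{-3/2})$. Indeed, if $j'>j$, those bands fill a fraction $O(1/K)$ of each of its arcs. If $j'<j$, each of the $n_{j'}$ bands meets it in measure $O(K^{-1/2}/n_{j'+1})$. These intersections carry variance $O(\delta^{-3}K^{-3/2})=O(\eta)$, and we discard them.

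On the rest of a band of $A\cap\Theta_j$, the nearest term of $h_j$ has norm at least $c/\delta$, while $\eb_i$ and all other terms sum to $O(1)$. So $1-\Vert P_{b^\circ}(\theta)v_{j+1}(\theta)\Vert^2\lesssim\delta^2$ there. On the rest of a band of $D_{i-1}$, we have $1-\Vert P_{b^\circ}(\theta)\eb_i\Vert^2\lesssim1/K$. The bands have total variance $O(\delta/K)$, so Lemma \ref{l:trace} gives
\[
\EE|(I-P_{b^\circ})S_G|^2\lesssim\eta .
\]

Let $X^\circ_\Lambda\in\cA_{b^\circ}$ be obtained from $S_\Lambda$ by multiplying the sinusoid of each frequency $\theta$ by $P_{b^\circ}(\theta)$. The sinusoids with $\theta\in A$ are unchanged. Those with $\theta\in D_{i-1}$ change by a relative amount $O(\eta\log K)$, because $\dist(\theta,\Theta_j)\geq\pi/n_j$ for $j\geq i$. Hence $X^\circ=X^\circ_\Lambda+P_{b^\circ}S_G$ belongs to $\cA_{b^\circ}$ and satisfies $\EE|X^\circ-S|^2\lesssim\eta$. By independence, and by orthogonality of the sinusoids over a period,
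\[
\Psi(b^\circ)\leq\EE|Y^{i,D}-X^\circ|^2\leq\sum_{l>i}a_l+(1+\delta/K)\sum_{\theta\in D\setminus A^+}\mu_\theta+C\eta\leq\Psi_0+C\eta .
\]
The last step uses that $\#A=k-1$ occurs only if $J\geq2$, when $\mu\leq K^{-2}$. With \eqref{psi2}, this proves (i). Applying \eqref{psi2} to $b^\circ$ gives $\Psi(b^\circ)\geq\Psi_0-C\eta$. By Pythagoras' theorem, $\EE|P_{b^\circ}Y^{i,D}-X^\circ|^2\lesssim\eta$, which completes (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Suppose first that $k_1+\dots+k_q\leq n/2$, which covers part (a). We show that
\begin{equation}\label{goal}
\Upsilon\geq c\,\delta^4/K .
\end{equation}
Since $\zeta+\tau\leq\delta^5/K$, Lemma \ref{l:orth} then gives $\Err\geq c\,\delta^4/K$ for small $\delta$.

Let $\ell\geq1$ be the first index with $k_1+\dots+k_\ell\leq n_\ell/2$. Then $\ell\leq q-1$. We claim that at each step $i\leq\ell$,
\begin{equation}\label{ind}
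|\tR_{i-1}-Y^{i,D}|\lesssim\eps\qquad\text{and}\qquad d\lesssim\eps^2 .
\end{equation}
Here $D$ is $\Theta$ with the sets $A^+$ of the earlier steps removed, and $d$ and $A^+$ come from Lemma \ref{l:step} with $b=b_i$ and $k=k_i$. At most $k_1+\dots+k_{i-1}$ points of $\Theta_\ell$ have been removed. So the lemma applies with $J\leq\ell$, and $J=\ell$ when $i=\ell$.

The first bound in \eqref{ind} holds for $i=1$. Assume it at step $i$, and put $M=P_{b^\circ}-P_{b_i}$. By \eqref{nearopt}, $\langle\tR_{i-1},M\tR_{i-1}\rangle\leq C\tau$. By (ii) and \eqref{ua}, both $\EE|MY^{i,D}|^2$ and $|MY^{i,D}|^2$ are $O(d+\eta)$. Hence (i) and \eqref{ub} give
\[
cd-C\eta\leq\EE\langle Y^{i,D},MY^{i,D}\rangle\leq C\eps^2+C\eps\sqrt{d+\eta},
\]
so $d\lesssim\eps^2$. Then $|P_{b_i}Y^{i,D}-S|\lesssim\eps$ by (ii) and \eqref{ua}. Since $Y^{i,D}-S=Y^{i+1,D\setminus A^+}$, \eqref{nearopt} gives the first bound at step $i+1$. This proves \eqref{ind}.

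\emph{Case $\ell\geq2$: two components overlap.} The disjoint sets $A$ of steps $1,\dots,\ell-1$ contain at least $n_{\ell-1}/4$ points of $\Theta_{\ell-1}$. Indeed, if $J=\ell$ at one of these steps, they contain all of $\Theta_{\ell-1}$. Otherwise they lie in $\Theta_1\cup\dots\cup\Theta_{\ell-1}$. They then have at least $n_{\ell-1}/2-q$ points, by the choice of $\ell$, and at most $n_{\ell-1}/K$ of these are outside $\Theta_{\ell-1}$.

Let $\Omega$ be the union of the bands of these points of $\Theta_{\ell-1}$. Its measure is at least $\delta^4/(4K)$. For $\theta\in\Omega$, let $i(\theta)<\ell$ be the step at which its band was selected. By (iii),
\begin{equation}\label{o1}
\int_\Omega\big(1-\Vert P_{b_{i(\theta)}}(\theta)\eb_\ell\Vert^2\big)\lesssim\delta^3\eps^2=\delta^5/K .
\end{equation}

Now consider step $\ell$, where $N=4Kn_{\ell-1}$ and $\varphi\lesssim N\eps^2\lesssim\delta^2n_{\ell-1}$. The vectors $\eb_l\otimes w_\theta$, with $l\neq\ell$ and $\theta\in\Theta_{\ell-1}$, are orthonormal and lie in $\cN$. Over a band of $\Theta_{\ell-1}$, $w_\theta$ varies by $O(\delta^4)$. Since $\sum_{l=0}^q\Vert P_{b_\ell}(\theta)\eb_l\Vert^2=1$, \eqref{dom} gives
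\begin{equation}\label{o2}
\int_\Omega\big(1-\Vert P_{b_\ell}(\theta)\eb_\ell\Vert^2\big)\lesssim\frac{\delta^4}{K}\Big(\frac{\varphi}{n_{\ell-1}}+\delta^4\Big)\lesssim\delta^6/K .
\end{equation}
For small $\delta$, \eqref{o1} and \eqref{o2} show that on at least half of $\Omega$ the lines spanned by $b_{i(\theta)}(\theta)$ and $b_\ell(\theta)$ both make an angle of at most $\pi/8$ with $\eb_\ell$. There $\Vert P_{b_{i(\theta)}}(\theta)P_{b_\ell}(\theta)\Vert^2\geq1/2$, which proves \eqref{goal}.

\emph{Case $\ell=1$: the first component leaves $V$.} Here $i=J=1$ and $N=2K$. Write $P=P_{b_1}$, $P^\circ=P_{b^\circ}$ and $Y^0=Y^{1,\Theta}$, so that $Y=Y^0+\eps u(L)g_1$. Let $X$ be obtained from $P^\circ Y^0$ by adding $\eps/\sqrt2$ times coordinate $1$ to coordinate $q$. This takes no additional lags. Both $X$ and $P\tR_0$ are within $O(\eps)$ of $S$, and $|\tR_0-Y|^2\lesssim\eta$. So \eqref{nearopt} implies
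\begin{equation}\label{cmp}
|(I-P)Y|^2\leq|Y-P\tR_0|^2\leq|Y-X|^2+C\eps\sqrt\eta .
\end{equation}

Coordinate $1$ of $S$ is $g_1$, and $|P^\circ Y^0-S|\lesssim\sqrt\eta$. Thus $Y-X$ is within $O(\eps\sqrt\eta)$ of $(I-P^\circ)Y^0+\eps\,\eb_0Lg_1/\sqrt2$. As $Y^0-S$ is independent of $g_1$, \eqref{ub} gives
\[
|Y-X|^2\leq|(I-P^\circ)Y^0|^2+a_1\eps^2/2+C\eps\sqrt\eta .
\]
On the other hand, Lemma \ref{l:trace} and \eqref{ub} give
\[
|(I-P)Y|^2\geq|(I-P)Y^0|^2-2a_1\eps\int u(\theta)^*P(\theta)\eb_1+a_1\eps^2(1-\omega)-C\eps\sqrt\eta ,
\]
where the integral is real by symmetry. By (i), (ii) and \eqref{ub}, $|(I-P)Y^0|^2\geq|(I-P^\circ)Y^0|^2-C\eps\sqrt\eta$. Substitute these three bounds in \eqref{cmp}. Since $\omega\lesssim\eps^2$ and $\sqrt\eta=\eps\sqrt\delta$, for small $\delta$ we get
\[
\int u(\theta)^*P(\theta)\eb_1\geq\eps/5 .
\]

Suppose, for a contradiction, that $\Upsilon\leq\eps^2/100$. The unit vector $\tilde u(\theta)=(\eb_q-\ee^{-\ii\theta}\eb_0)/\sqrt2$ is orthogonal to $V(\theta)$, so $|\int\tilde u(\theta)^*P(\theta)\eb_1|\leq\eps/10$. Consider the impulse response $\varrho_t=\int\ee^{\ii\theta t}P(\theta)\eb_1$. Since $u-\tilde u=\sqrt2\,\ee^{-\ii\theta}\eb_0$,
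\[
\eb_0'\varrho_1\geq\eps/15,\qquad\text{while}\qquad\sum_{t\geq1}\Vert\varrho_t\Vert^2\leq\int\Vert(I-P(\theta))\eb_1\Vert^2=\omega\lesssim\eps^2 .
\]
The sequence $\varrho$ lies in the closure of $b_1(L)\ell^2(\mathbb{Z})$, so all its windows of length $N$ are in the range of $\Pi$. Let $x$ be the window equal to $\eb_0$ at times $1$ and $K+1$ and to zero elsewhere. It belongs to $\cN$, because $\ee^{\ii K\theta}=-1$ on $\Theta_1$. Hence $\Vert\Pi x\Vert^2\leq2\varphi\lesssim N\eps^2\lesssim\delta^2$. Pairing $x$ with the windows of $\varrho$ gives
\[
|\eb_0'\varrho_t+\eb_0'\varrho_{t+K}|\lesssim\delta\eps,\qquad t\geq1 .
\]
It follows that $|\eb_0'\varrho_{1+jK}|\geq\eps/30$ for $0\leq j\leq c/\delta$. Then $\omega\geq c\eps^2/\delta$, which is impossible for small $\delta$. So $\Upsilon>\eps^2/100$, and \eqref{goal} holds in this case too. We now fix $\delta$. Part (a) is proved.

\emph{Arbitrary lags.} Let $r_j$ be the rank of the $T\times(k_j+1)$ matrix of lags of the $j$-th component. In the notation of the proof of Lemma \ref{l:reduce},
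\[
(\widehat\chi-\chi)\Gamma=\{I-(I-Q_q)\cdots(I-Q_1)\}E\Gamma .
\]
The product inside the braces has a kernel of dimension at least $\max_jr_j$. So the matrix in braces has squared Frobenius norm at least $\max_jr_j$. Since $m\geq2T$, with probability at least $1-1/T$ we have both $\Vert E\Vert^2\lesssim m$ and $E\Gamma E'\succeq cmI_T$. Hence $\Err\geq c\max_jr_j/T$, which proves (b) if $\sum_jr_j>n/2$.

Suppose instead that $\sum_jr_j\leq n/2$. We use a classical fact about Hankel matrices \citep[Section 1.3]{IK}: if the $T\times(k+1)$ matrix of lags of a sequence has rank $s<\min(T,k+1)$, then the sequence is recurrent of order $s$. Whenever $r_j\leq k_j$, Lemma \ref{l:modes} therefore gives $\hX_j\in\overline{\cM}_{r_j}$. This fit is also optimal up to $1/T$ in that smaller class, and $Q_j$ has rank at most $r_j+1$. By the remark after Lemma \ref{l:reduce}, the first part of the proof applies with the lags $\min(k_j,r_j)$. It gives $\Err\geq c_q/K\geq c_qK^{q-1}/T$, which completes (b).

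We have used three events: that the sample lies in one block, the event of Lemma \ref{l:unif}, and the bounds on the singular values. None depends on the lags, and each has probability at least $1-1/T$.
\end{proof}

\end{document}
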